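# Sharp Order Thresholds for Duality with Weakly Generalized Adjacent Epiderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the orders at which the Mond-Weir and Wolfe type duals of Wang and Li remain valid when convexity is relaxed to invexity. We work in finite dimensions, at dual points where the epiderivative is nonempty and has the weak domination property. For invex set-valued maps with compact graph and sleek epigraph, weak duality holds at orders one and two in all directions. It fails at every higher order. Indeed, take a smooth cone-convex program on a compact convex set, with at least two more variables than objectives and constraints together. Take any feasible interior point at which the derivative of the data is onto, and any complementary multiplier. A $C^\infty$ change of variables inside an arbitrarily small ball makes this nonoptimal point dual feasible at every order $m\ge3$, for suitable directions. For invex programs on a cube, ordered by orthants, with data in a Denjoy-Carleman class, weak duality holds at all orders exactly when the class is quasianalytic. For unconstrained supercoercive invex functions with locally Lipschitz gradient, the last valid order is three.

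## 1. Introduction

First-order duality needs less than convexity. Hanson [1] proved Wolfe duality for the problems now called invex. This class contains all smooth convex problems written in other coordinates; see Craven [2]. Ben-Israel and Mond [3] characterized invex functions as those whose stationary points are global minimizers. Sach and Craven [4] extended Wolfe and Mond-Weir duality to invex set-valued maps. Using the higher-order tangent sets of [5], Li et al. [6] obtained higher-order Mond-Weir duality under cone-convexity. Other higher-order duals rest on radial epiderivatives [7] or on a higher-order form of arcwise connectedness [8].

Wang and Li [9] took higher-order adjacent sets of the *cone hull* of the epigraph, with the aim of removing convexity. They proved weak duality for arbitrary maps when the directions lie in the ordering cone. They also stated it for convexlike maps and all directions pointing into the epigraph. The proposition behind the second statement was corrected by Wang [10]. Its proof needs a convex cone hull, which cone-convexity provides and convexlikeness does not. It is natural to ask whether invexity suffices, as it does at first order. We know of no earlier answer.

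We show that the answer depends on the order $m$ of the dual. The positive statements below concern *proper* dual points, where the epiderivative is nonempty and has the weak domination property. All our counterexamples are proper as well.

1. For invex maps with compact graph and sleek epigraph, weak duality holds for $m\le2$. It holds for all $m$ if the epigraph is also definable in an o-minimal structure (Theorem 4.1).
2. At every order $m\ge3$ it fails, even for a linear program in four variables after a $C^\infty$ change of variables. More generally, this can be arranged at any feasible interior point of a smooth convex program where the derivative of the data is onto and has a kernel of dimension at least two (Theorems 3.6 and 4.3). This is the main result.
3. For invex programs on a cube, ordered by orthants, a Denjoy-Carleman class admits such a failure if and only if it is not quasianalytic (Corollary 4.5).
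4. For unconstrained supercoercive invex functions with locally Lipschitz gradient, weak duality holds for $m\le3$ and can fail for every $m\ge4$ (Theorem 5.1).

By item 2, no hypothesis that covers linear programs and is invariant under smooth changes of variables can replace convexity from order three on. Linearity of the Lagrangian does not suffice either (Example 4.6).

Two known phenomena lie behind the construction. Inner and outer second-order tangent sets can differ [11, Section 3.2]. Also, projections of $C^\infty$ sets can be less regular than projections of analytic sets, as Kiselman [12] showed for convex bodies. Here the projection is the passage to the cone hull.

Section 2 fixes the notation. Section 3 relates the epiderivative to stationary points and gives the construction. Section 4 treats the two dual problems, and Section 5 treats the unconstrained case.

## 2. Preliminaries and Notations

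Let $X=\mathbb R^n$. Let $Y,Z$ be nonzero finite-dimensional Euclidean spaces, ordered by pointed closed convex cones $C,D$ with nonempty interiors. Put $W=Y\times Z$, $K=C\times D$ and $\hat K=\{0_X\}\times K$. We write $w\le w'$ for $w'-w\in K$. An element $\ell$ of the dual cone $K^*$ is also regarded as a functional on $X\times W$ that ignores the first component. The contingent and adjacent cones of a set $B$ at $p$ are denoted by $T_B(p)$ and $T^\flat_B(p)$.

Let $E\subset X$ and $H=(F,G):E\to2^W$, and put $\operatorname{epi}H=\operatorname{graph}H+\hat K$. Fix $p_0=(x_0,w_0)\in\operatorname{graph}H$, with $w_0=(y_0,z_0)$, and directions $a_1,\dots,a_{m-1}\in X\times W$. Set
$$
B=\operatorname{epi}H-p_0,\qquad S=\operatorname{cl}\operatorname{cone}B,\qquad q(h)=\sum_{i=1}^{m-1}h^{i-m}a_i .
$$

**Definition 2.1** (see [9]). The $m$th-order generalized adjacent set and the $m$th-order weakly generalized adjacent epiderivative are
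$$
A=\liminf_{h\to0^+}\,(S-q(h)),\qquad d^{(m)}H(x)=\operatorname{WMin}_K A(x), \tag{2.1}
$$
where $A(x)=\{w\mid (x,w)\in A\}$ and $\operatorname{WMin}_K P=\{w\in P\mid P\cap(w-\operatorname{int}K)=\emptyset\}$.

This agrees with [9, Definitions 3.1 and 3.2], because $h^{-m}S=S$. We also put $A^+=\limsup_{h\to0^+}(S-q(h))$.

**Definition 2.2.** The epiderivative is *proper* if $A\neq\emptyset$ and the weak domination property
$$A(x)\subset d^{(m)}H(x)+(\operatorname{int}K\cup\{0\})$$
holds for all $x\in X$.

Some such condition is needed, since the dual constraint is void when $A=\emptyset$.

**Lemma 2.3.** *Let $\ell\in K^*\setminus\{0\}$. The following are equivalent.*

(i) *The epiderivative is proper, and $\ell\ge0$ on $d^{(m)}H(x)$ for all $x$.*

(ii) *$A\ne\emptyset$, and $\ell\ge0$ on $A$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and take $w\in A(x)$ and $c\in\operatorname{int}K$. The set $A(x)$ is closed and $\ell(c)>0$. So there is a largest $\tau\ge0$ with $w-\tau c\in A(x)$. Since $A(x)+K=A(x)$, the point $w-\tau c$ is weakly minimal. This gives (i). □

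A closed set is *sleek* if its contingent cone depends lower semicontinuously on the point. Its contingent cones are then convex and equal to its adjacent cones. Closed convex sets are sleek [5, Chapter 4], and $C^1$ diffeomorphisms preserve sleekness.

**Definition 2.4.** We call $H$ *sleek* if its graph is compact and its epigraph is sleek. A point $p\in\operatorname{graph}H$ is *$\ell$-stationary* if $\ell\ge0$ on $T_{\operatorname{epi}H}(p)$. The map $H$ is *$\ell$-invex* if every $\ell$-stationary point $(x,w)$ satisfies $\ell(w)=\min\ell(H(E))$. It is *invex* if it is $\ell$-invex for all $\ell\in K^*\setminus\{0\}$.

**Remark 2.5.** (i) Let $E$ be compact and convex, and let $H$ be single-valued and $C^1$ near $E$. Then $H$ is sleek, because $(x,w)\mapsto(x,H(x)+w)$ maps $E\times K$ onto its epigraph. In this case $\ell$-stationarity is the usual first-order condition for the Lagrangian $\ell\circ H$ on $E$.

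(ii) A $K$-convex map with compact graph is sleek and invex. Both properties survive composition with a $C^1$ diffeomorphism of $X$.

Let $M=(M_r)_{r\ge0}$ be nondecreasing and log-convex, with $M_0=1$. The *Denjoy-Carleman class* $C^M$ consists of the smooth maps $f$ such that, on each compact set, $|\partial^\alpha f|\le L^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for some $L$ and all $\alpha$. It contains the analytic maps and is closed under products and composition [13]. It is *quasianalytic* when $\sum_r M_r/((r+1)M_{r+1})=\infty$. We use two known facts.

**(DC1)** If $C^M$ is quasianalytic, the restrictions of $C^M$ functions to compact boxes are definable in an o-minimal expansion of the real field [14].

**(DC2)** Suppose that $C^M$ is not quasianalytic, and let a compact interval $I$ lie in a bounded open interval $J$. Then there is a *plateau function* $\chi:\mathbb R\to[0,1]$, equal to $1$ on $I$ and supported in $J$, with
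$$\|\chi\|_M:=\sup_r\frac{\|\chi^{(r)}\|_\infty}{r!\,M_r}<\infty .$$
To obtain it, apply [15, Theorem 1.3.5] to the sequence $\min\{\delta,\,2M_r/((r+1)M_{r+1})\}$ with $\delta$ small, and convolve the resulting mollifier with the indicator of an interval.

## 3. Higher-Order Weakly Generalized Adjacent Epiderivatives of Sleek Maps

We first show when a nonnegative epiderivative forces a stationary point. Put $\Gamma=\operatorname{graph}H-p_0$, so that $B=\Gamma+\hat K$.

**Lemma 3.1.** *Let $H$ be sleek. For each $s\in S$ there is $\gamma\in\Gamma$ such that $T^\flat_S(s)$ contains $\gamma$, $-\gamma$ and $T_B(\gamma)$.*

*Proof.* Write $s=\lim\lambda_j(\gamma_j+k_j)$ with $\gamma_j\in\Gamma$, $k_j\in\hat K$ and $\lambda_j\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $s\in T_B(0)$. If $\lambda=0$, then $s\in\hat K\subset T_B(0)$, because $\Gamma$ is bounded. In both cases $\gamma=0$ works, since $T_B(0)$ is a convex cone contained in $S$.

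Otherwise $s=\lambda(\gamma+k)$ with $\gamma\in\Gamma$ and $k\in\hat K$, since $B$ is closed. For small $h>0$,
$$s\pm h\gamma=(\lambda\pm h)\gamma+\lambda k\in S .$$
If $\xi\in T_B(\gamma)=T_B^\flat(\gamma)$, there are $\xi_h\to\xi$ with $\gamma+(h/\lambda)\xi_h\in B$. Then $s+h\xi_h\in\lambda(B+k)\subset S$. □

**Proposition 3.2.** *Let $H$ be sleek and $\ell\in K^*\setminus\{0\}$. Assume one of the following:*

(i) *$m\le2$, $A\neq\emptyset$ and $\ell\ge0$ on $A$;*

(ii) *$A^+\ne\emptyset$ and $\ell\ge0$ on $A^+$.*

*Then there is an $\ell$-stationary point $(\hat x,\hat w)$ with $\ell(\hat w)=\ell(w_0)$.*

*Proof.* We need $\gamma\in\Gamma$ with $\ell(\gamma)=0$ and $\ell\ge0$ on $T_B(\gamma)$.

(i) Put $a_1=0$ if $m=1$. Then $A=\liminf_{h\to0^+}(S-a_1)/h$. Since $A\ne\emptyset$, we have $a_1\in S$ and $A=T^\flat_S(a_1)$. Now apply Lemma 3.1.

(ii) We use a standard penalization. Take $a\in A^+$, and choose $h_j\to0^+$ and points of $S-q(h_j)$ converging to $a$. Fix $R>0$, and let $e^j$ minimize
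$$e\longmapsto \ell(e)+\frac{|e-a|^2}{2R}$$
over $S-q(h_j)$. The sequence $(e^j)$ is bounded. A cluster point $e$ lies in $A^+$, and the function above is at most $\ell(a)$ there. Since $\ell(e)\ge0$, we get $|e-a|^2\le2R\,\ell(a)$.

Choose $j$ with $|e^j-e|\le1$, and put $s_R=e^j+q(h_j)$ and $\nu_R=\ell+\langle e^j-a,\cdot\rangle/R$. By minimality, $\nu_R\ge0$ on $T_S(s_R)$. Moreover, $\nu_R\to\ell$ as $R\to\infty$.

Lemma 3.1 gives $\gamma_R\in\Gamma$ with $\nu_R(\gamma_R)=0$ and $\nu_R\ge0$ on $T_B(\gamma_R)$. Let $\gamma$ be a cluster point of $\gamma_R$ as $R\to\infty$. Then $\ell(\gamma)=0$, and the lower semicontinuity of $T_B$ gives $\ell\ge0$ on $T_B(\gamma)$. □

We next show that part (i) fails for $m\ge3$. For the construction, fix a class $C^M$ that is not quasianalytic, for instance $M_r=r!$.

**Lemma 3.3.** *There are $b,\rho,\theta\in C^M(\mathbb R)$ and a strictly decreasing sequence $\beta_j\to0$ in $(0,1)$ with the following properties.*

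(i) *$b,\rho\ge0$ everywhere, and $b=\theta=0$, $\rho=1$ outside $(1,6)$.*

(ii) *$b(t_0)=\rho(t_0)=\cos\theta(t_0)=0$ for some $t_0\in(3,4)$.*

(iii) *If $\beta_{j+1}\le\eta\le\beta_j$, there is $t\in[2,5]$ with $b(t)=\eta$ and $\rho(t)\le\eta^j$.*

(iv) *If $b(t)>0$, then $\cos\theta(t)=\pm1$.*

(v) *If $b(t)>\beta_{j+1}$ and $\rho(t)<\beta_{j+1}$, then $\cos\theta(t)=(-1)^j$.*

*Proof.* Choose disjoint open intervals $J_j$, $j\ge1$, contained in $(2,3)$ for even $j$ and in $(4,5)$ for odd $j$. Choose plateau functions $\chi_j,\tilde\chi_j$ supported in $J_j$, with $\tilde\chi_j=1$ on the support of $\chi_j$. Choose $\beta_1>\beta_2>\cdots$ successively, so small that
$$
\beta_{j+2}\le\beta_{j+1}^{\,j},\qquad \beta_j\|\chi_j\|_M\le2^{-j},\qquad \beta_{j+2}\|\tilde\chi_j\|_M\le2^{-j}.
$$
Let $\chi_*$ be a plateau function for $[2,5]\subset(1,6)$, and $\chi_{**}$ one for $[4,5]\subset(3,6)$. Define
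$$
b=\sum_j\beta_j\chi_j,\qquad \rho=1-\chi_*+\sum_j\beta_{j+2}\tilde\chi_j,\qquad\theta=\pi\chi_{**}.
$$
The series converge in $\|\cdot\|_M$, and (i) is clear. On $[3,4]$ we have $b=\rho=0$, while $\theta$ passes from $0$ to $\pi$. This gives (ii).

On the support of $\chi_i$, the function $b$ takes exactly the values in $[0,\beta_i]$, while $\rho=\beta_{i+2}$ and $\cos\theta=(-1)^i$. This gives (iii) and (iv). In (v), the point $t$ lies in the support of some $\chi_i$. The first inequality forces $i\le j$, and the second forces $i\ge j$. □

Let $e_1,\dots,e_n$ be a basis of $X$, with coordinates $x_1,\dots,x_n$. Let $m\ge3$ and $u_1=t_0e_1$, and let $u_2\in\operatorname{span}\{e_1,e_2\}$ have second coordinate $\mu>0$. We use the directions
$$
a_1=(u_1,0),\qquad a_2=\dots=a_{m-1}=(u_2,0). \tag{3.1}
$$
Then $q(h)=(U(h),0)$, where $U(h)=h^{1-m}u_1+(h^{2-m}+\dots+h^{-1})u_2$. If $s=U(h)+O(1)$ and $\eta=s_2/s_1$, then, as $h\to0^+$,
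$$
s_1\sim t_0h^{1-m},\qquad \eta\sim\frac{\mu h}{t_0},\qquad s_1\eta\to\infty,\qquad\text{and}\quad s_1\eta^2\to\infty\ \text{ if }m\ge4. \tag{3.2}
$$

**Lemma 3.4.** (i) *Let $x\in X$ and $s=U(h)+x$. For small $h$ there is $t=t(h)\in[2,5]$ with $b(t)=s_2/s_1$ and $\cos\theta(t)=\pm1$, such that $s_1\rho(t)\to0$ as $h\to0^+$.*

(ii) *Let $h_j=2t_0\beta_{j+1}/\mu$, $s^j=U(h_j)+O(1)$ and $\eta_j=s^j_2/s^j_1$. If numbers $t_j$ satisfy*
$$
b(t_j)\ge(1-o(1))\eta_j,\qquad s^j_1\rho(t_j)=O(1), \tag{3.3}
$$
*then $\cos\theta(t_j)=(-1)^j$ for all large $j$.*

*Proof.* (i) For small $h$, the number $\eta=s_2/s_1$ lies in $[\beta_{j+1},\beta_j]$ for some $j\ge m$. Lemma 3.3(iii) and (iv) give $t$, and $s_1\rho(t)\le s_1\eta^m=O(h)$.

(ii) By (3.2), $\eta_j\sim2\beta_{j+1}$ and $\rho(t_j)=o(\eta_j)$. Hence Lemma 3.3(v) applies for large $j$. □

Write $x'=(x_2,\dots,x_n)$.

**Lemma 3.5.** *Let $n\ge4$. There is a diffeomorphism $\Theta$ of $X$, of class $C^M$, which is the identity outside a compact subset of $\{1\le x_1\le6\}$ and has the following property. Whenever $|x'|\le1$ or $x_1\notin(1,6)$, the point $y=\Theta(x)$ satisfies*
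$$
\begin{aligned}
y_1+y_3&=x_1\rho(x_1)+x_3\cos\theta(x_1)-x_4\sin\theta(x_1),\\
y_2&=x_2-x_1b(x_1),\qquad y_i=x_i\quad(i\ge5).
\end{aligned} \tag{3.4}
$$

*Proof.* Put $v(t)=-t\,b(t)e_2+t(\rho(t)-1)e_3$. Let $\kappa(x')=\chi(\varepsilon^2|x'|^2)$, where $\chi$ is a plateau function equal to $1$ on $[-1,1]$. Take $\varepsilon\in(0,1]$ so small that $\sup|\nabla\kappa|\cdot\sup|v|<1$.

Let $\Theta_1$ rotate $(x_3,x_4)$ through the angle $\theta(x_1)\kappa(x')$. It preserves $x_1$ and $|x'|$, so the opposite rotation is its inverse. Let $\Theta_2(x)=x+\kappa(x')v(x_1)$. It preserves $x_1$ and is the identity plus a contraction on each hyperplane $x_1=\text{const}$, so it is a diffeomorphism. Then $\Theta=\Theta_2\circ\Theta_1$ has the required properties. □

Let $Q$ be a closed ball about $0$, of radius at least $7$, outside which $\Theta$ is the identity. Note that (3.4) holds at $x=ts/s_1$ for *every* $t>0$, provided $s_1>0$ and $|s'|\le s_1/6$. This condition is met by $s=U(h)+O(1)$ when $h$ is small.

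For a single-valued map $H$ and $s_1,t>0$, put
$$H[s,t]=\frac{s_1}{t}\,H\Big(\frac{t\,s}{s_1}\Big).$$
Then $(s,w)\in\operatorname{cone}(\operatorname{epi}H)$ if and only if $w\ge H[s,t]$ for some $t>0$ with $ts/s_1\in E$.

**Theorem 3.6.** *Let $E\subset\mathbb R^n$ be compact and convex, with $n\ge\dim W+2$. Let $H_0$ be single-valued, $C^\infty$ near $E$, and $K$-convex on $E$. Suppose that $x_0\in\operatorname{int}E$ and that $H_0'(x_0)$ is onto. Let $\ell\in K^*\setminus\{0\}$, and let $V\subset E$ be a neighborhood of $x_0$.*

*Then there are a $C^\infty$ diffeomorphism $\Phi$ of $X$ fixing $x_0$ and all points outside $V$, vectors $u_1,u_2\in X$, and a nonzero linear functional $\xi$ on $X$ with the following properties. For $H=H_0\circ\Phi$, $p_0=(x_0,H(x_0))$, every $m\ge3$ and the directions (3.1):*

(i) *$a_i\in\operatorname{epi}H-p_0$ for all $i$;*

(ii) *the epiderivative is proper, and*
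$$\min\{\ell(w)\mid w\in d^{(m)}H(x)\}=|\xi(x)|\qquad\text{for all }x\in X.$$

*If $H_0$ is affine, $\Phi$ can be taken in any prescribed class $C^M$ that is not quasianalytic.*

*Proof.* Assume that $x_0=0$ and $H_0(0)=0$, and put $\Lambda=H_0'(0)$. By $K$-convexity, $H_0\ge\Lambda$ on $E$.

*Step 1. Linearization.* Let $\Lambda^+$ be a right inverse of $\Lambda$. Let $\kappa_0:X\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Put
$$P(x)=x+\kappa_0(x/r)\,\Lambda^+\big(H_0(x)-\Lambda x\big).$$
Then $\sup\|P'-I\|=O(r)$. For small $r>0$, the map $P$ is therefore a diffeomorphism of $X$ fixing $0$ and all points outside $V$. On $E$, the value $\Lambda P(x)$ is a convex combination of $\Lambda x$ and $H_0(x)$, and it equals $H_0(x)$ near $0$. So $\Psi=P^{-1}$ satisfies
$$H_0\circ\Psi\ge\Lambda\ \text{ on }E,\qquad H_0\circ\Psi=\Lambda\ \text{ near }0.$$
If $H_0$ is affine, $\Psi$ is the identity.

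*Step 2. Coordinates.* Choose $c\in\operatorname{int}K$ with $\ell(c)=1$. Since $\dim W\ge2$ and $K$ is pointed, there is $c'\in\ker\ell$ with $c'\notin-K$. By separation, there is $\ell'\in K^*$ with $\ell'(c')=1$.

There is a basis of $X$ such that
$$\Lambda e_1=\Lambda e_3=c,\qquad\Lambda e_2=c',\qquad\Lambda e_4=0,\qquad\ell(\Lambda e_i)=0\quad(i\ge5).$$
Indeed, choose preimages $e_2,e_3$ of $c',c$, and choose independent vectors $e_1-e_3$ and $e_4$ in $\ker\Lambda$. Complete these to a basis, and subtract suitable multiples of $e_3$ from the added vectors. Write $x''=\sum_{i\ge5}x_ie_i$.

*Step 3. The change of variables.* Take $\Theta$ from Lemma 3.5 in these coordinates. Choose $\delta>0$ so small that $\delta Q\subset V$ and $H_0\circ\Psi=\Lambda$ on $\delta Q$. Put
$$\Phi(x)=\Psi\big(\delta\,\Theta(x/\delta)\big).$$
Dividing the epigraph and the directions by $\delta$ leaves $S$ unchanged and divides $A$ by $\delta$. It does not affect (i) or (ii). So we may assume $\delta=1$. Then $H\ge\Lambda\circ\Theta$ on $E$, with equality on $Q$.

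Let $s_1>0$, $|s'|\le s_1/6$, $t>0$ and $ts/s_1\in E$. By (3.4),
$$
H[s,t]\ \ge\ \big(s_1\rho(t)+s_3\cos\theta(t)-s_4\sin\theta(t)\big)c+\big(s_2-s_1b(t)\big)c'+\Lambda s'', \tag{3.5}
$$
with equality when $t\le5$.

Let $u_1=t_0e_1$ and $u_2=-e_1+\mu e_2$, where $\mu\in(0,1]$ is so small that $-c+\mu c'\in-K$. Then $H(u_1)=0$ and $H(u_2)=-c+\mu c'\le0$. This proves (i).

*Step 4. A lower bound on $A$.* Let $(x,w)\in A$, and take $h_j$ as in Lemma 3.4(ii). There are $(x^j,w^j)\to(x,w)$ and $t_j>0$ such that $s^j=U(h_j)+x^j$ satisfies $w^j\ge H[s^j,t_j]$.

Applying $\ell$ to (3.5) gives
$$
\ell(w^j)\ge s_1^j\rho(t_j)+x_3^j\cos\theta(t_j)-x_4^j\sin\theta(t_j). \tag{3.6}
$$
Since $\rho\ge0$, it follows that $s_1^j\rho(t_j)=O(1)$. Applying $\ell'$ to (3.5) now shows that $s_2^j-s_1^jb(t_j)$ is bounded above. As $s_2^j\to\infty$, both conditions in (3.3) hold.

Therefore $\cos\theta(t_j)=(-1)^j$ for large $j$, and (3.6) becomes $\ell(w^j)\ge(-1)^jx_3^j$. Passing to the limit along even and along odd $j$ gives
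$$\ell(w)\ge|x_3|.$$

*Step 5. The bound is attained.* Let $x\in X$ and $s=U(h)+x$, and take $t=t(h)$ from Lemma 3.4(i). Equality holds in (3.5), so
$$H[s,t]=(s_1\rho(t)\pm x_3)\,c+\Lambda x''\le\big(s_1\rho(t)+|x_3|\big)c+\Lambda x''.$$
Since $s_1\rho(t)\to0$, the point $|x_3|c+\Lambda x''$ belongs to $A(x)$. By Step 4 it minimizes $\ell$ on $A(x)$, so it is weakly minimal. Together with Lemma 2.3, this proves (ii) with $\xi(x)=x_3$. □

**Remark 3.7.** The cone hull lets a single ray meet the graph in several places. As $h\to0^+$, the relevant place alternates between $(2,3)$ and $(4,5)$, where the Lagrangian has slopes $+1$ and $-1$ in $x_3$. The lower limit in (2.1) retains both slopes and produces $|x_3|$. By Proposition 3.2(ii), the upper limit does not create such a false stationary value. Contingent versions of the epiderivative were studied in [16].

## 4. Higher-Order Mond-Weir and Wolfe Type Duality

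Consider the problem
$$
(SP)\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad x\in E.
$$
Following [9], let $\ell=(\phi,\psi)$ and write the directions as $a_i=(u_i,v_i,\zeta_i+z_0)$. The pair $(p_0,\ell)$ is feasible for the Wolfe type dual $(WDSP)$ if
$$
z_0\in-D,\qquad\phi\in C^*\setminus\{0\},\qquad\psi\in D^*,\qquad \ell\ge0\ \text{ on }d^{(m)}H(x)\ \text{ for all }x.
$$
The objective to be maximized is $\phi(y_0)+\psi(z_0)$. The Mond-Weir type dual $(DSP)$ adds the constraint $\psi(z_0)\ge0$ and maximizes $y_0$. Note that the added constraint forces $\psi(z_0)=0$.

A feasible pair is called *proper* if its epiderivative is proper. For both duals, *weak duality* means that
$$
\phi(\bar y)\ge\phi(y_0)+\psi(z_0)\quad\text{for every feasible solution }(\bar x,\bar y)\text{ of }(SP). \tag{4.1}
$$
We call $H$ *definable* if its epigraph is definable in an o-minimal expansion of the real field [17].

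**Theorem 4.1** (weak and converse duality). *Let $H$ be sleek and $\ell$-invex. Suppose that $m\le2$ or that $H$ is definable. If $(p_0,\ell)$ is a proper feasible pair of $(WDSP)$, for any directions, then (4.1) holds. If it is also feasible for $(DSP)$, then $(x_0,y_0)$ is a weakly minimal solution of $(SP)$.*

*Proof.* By Lemma 2.3, $A\ne\emptyset$ and $\ell\ge0$ on $A$. If $H$ is definable, then so is $h\mapsto\operatorname{dist}(a+q(h),S)$ for each $a$. By the monotonicity theorem [17], this function has a limit in $[0,\infty]$ as $h\to0^+$. Hence $A=A^+$.

In either case, Proposition 3.2 and $\ell$-invexity give $\ell(w_0)=\min\ell(H(E))$. For a feasible $(\bar x,\bar y)$, choose $\bar z\in G(\bar x)\cap(-D)$. Then
$$\phi(\bar y)\ge\phi(\bar y)+\psi(\bar z)\ge\phi(y_0)+\psi(z_0).$$
If $\psi(z_0)=0$, this excludes $\bar y\in y_0-\operatorname{int}C$. □

**Theorem 4.2** (strong duality). *Let $H$ be sleek and invex, with $G(E)\cap(-\operatorname{int}D)\ne\emptyset$. Let $(x_0,y_0)$ be a weakly minimal solution of $(SP)$, and let $z_0\in G(x_0)\cap(-D)$. Suppose that $a_i\in B$, $v_i\in-C$ and $\zeta_i\in-D$ for all $i$. Suppose also that $m\le2$, or that $H$ is definable and $A\neq\emptyset$. Then, for some $\ell$, the pair $(p_0,\ell)$ is weakly maximal among the proper feasible pairs of $(DSP)$.*

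*Proof.* We use the usual separation argument. The convex set $\{(v,z+z_0)\mid(u,v,z)\in T_B(0)\}$ does not meet $-\operatorname{int}K$. Otherwise, the identity $z_0+hz=(1-h)z_0+h(z_0+z)$ would yield feasible points with a value in $y_0-\operatorname{int}C$.

So there is $\ell\in K^*\setminus\{0\}$ with $\ell+\psi(z_0)\ge0$ on $T_B(0)$. Thus $\psi(z_0)=0$ and $p_0$ is $\ell$-stationary. Invexity gives $\ell\ge0$ on $S$, and the Slater condition then gives $\phi\ne0$.

Next, $0\le\ell(a_i)=\phi(v_i)+\psi(\zeta_i)\le0$. Hence $\ell(q(h))=0$, and $\ell\ge0$ on $A$. If $m\le2$, then $0\in A$. By Lemma 2.3 the pair is proper and feasible, and Theorem 4.1 gives its weak maximality. □

The restriction $m\le2$ in Theorem 4.1 is best possible.

**Theorem 4.3** (failure of weak duality). *Let $H_0=(f_0,g_0)$, $x_0$ and $\ell=(\phi,\psi)$ satisfy the assumptions of Theorem 3.6. Suppose that $g_0(x_0)\in-D$, $\phi\ne0$ and $\psi(g_0(x_0))=0$. Then $H=H_0\circ\Phi$ is $C^\infty$, sleek, invex and convexlike. For every $m\ge3$, the pair $(p_0,\ell)$ is proper and feasible for both duals, with the directions (3.1) in $\operatorname{epi}H-p_0$. However, (4.1) fails and $(x_0,y_0)$ is not weakly minimal.*

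*Proof.* The map $H$ is sleek and invex by Remark 2.5, and convexlike because $H(E)=H_0(E)$. Theorem 3.6 gives properness and feasibility.

Since $H_0'(x_0)$ is onto, $H(E)$ contains a neighborhood of $w_0$. It therefore contains a point of $w_0-\operatorname{int}K$. The corresponding solution of $(SP)$ is feasible, with a value in $y_0-\operatorname{int}C$. □

**Example 4.4.** Minimize $x_1$ subject to $x_2\le0$ and $x\in[-1,1]^4$. Take $x_0=0$ and $\phi=\psi=1$. After a smooth change of variables in an arbitrarily small ball about $0$, the optimal value is still $-1$. Yet both duals have a proper feasible pair of value $0$ at every order $m\ge3$.

**Corollary 4.5.** *Fix $m\ge3$ and a class $C^M$. Consider all invex problems, in any dimensions, in which $E$ is a cube, $C$ and $D$ are nonnegative orthants, and $H$ is single-valued and of class $C^M$ near $E$. Weak duality of order $m$ holds at all proper feasible pairs of all these problems if and only if $C^M$ is quasianalytic.*

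*Proof.* If the class is quasianalytic, $H$ is definable by (DC1), and Theorem 4.1 applies. Otherwise, Example 4.4 can be realized in $C^M$ by the last assertion of Theorem 3.6. □

Theorem 4.1 asks for invexity only at the multiplier in question. From order three on, even a linear Lagrangian is not enough.

**Example 4.6.** Let $E=[-7,7]^2$, $C=\mathbb R_+$, $D=\mathbb R^2_+$ and $\omega=(1+\rho)\cos\theta$. Define $H=(f,g_1,g_2)$ by
$$
f=x_1(\omega(x_1)-1),\qquad g_1=-x_1(\omega(x_1)+1),\qquad g_2=x_2-x_2^2-x_1b(x_1).
$$
Take $\phi=1$ and $\psi=(1,0)$, so that $\ell\circ H=-2x_1$. Let $x_0=0$, $u_1=t_0e_1$ and $u_2=e_2$. Then $H(u_1)=(-t_0,-t_0,0)$ and $H(u_2)=0$, so the directions (3.1) lie in the epigraph. With $\eta=s_2/s_1$,
$$H[s,t]=s_1\big(\omega(t)-1,\ -\omega(t)-1,\ \eta-t\eta^2-b(t)\big).$$
Lemma 3.4(i) shows that $X\times\{0\}\subset A$ for $m\ge3$.

Let $(x,w)\in A$, and choose $s^j,w^j$ and $t_j\le7$ as in Step 4. The third component gives $b(t_j)\ge(1-o(1))\eta_j$. Hence $\cos\theta(t_j)=\pm1$ for large $j$. According to this sign, the first or the second component of $H[s^j,t_j]$ equals $s_1^j\rho(t_j)$. So (3.3) holds, and the signs alternate. It follows that the first two components of $w$ are nonnegative, and $\ell(w)\ge0$.

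By Lemma 2.3, $(p_0,\ell)$ is a proper feasible pair of both duals, with value $0$. But $u_1$ is feasible for $(SP)$, with value $-t_0<0$.

## 5. Higher-Order Duality for Unconstrained Problems

Theorem 3.6 used $\dim W\ge2$. We now take $E=X$, $W=\mathbb R$, $K=\mathbb R_+$, $\ell(w)=w$ and $H=f$. A point $x_0$ is dual feasible if $d^{(m)}f$ is nonnegative, and weak duality says that $x_0$ then minimizes $f$. The function $f$ is *supercoercive* if $f(x)/|x|\to\infty$ as $|x|\to\infty$. In this setting the threshold rises by exactly one.

**Theorem 5.1.** (i) *Let $f$ be supercoercive and invex, with locally Lipschitz gradient, and let $m\le3$. If $d^{(m)}f$ is proper and nonnegative at $x_0$, for some directions, then $x_0$ minimizes $f$.*

(ii) *There are a supercoercive invex $f\in C^\infty(\mathbb R^4)$ and a point $x_0$ that does not minimize $f$, with the following property. For every $m\ge4$ and suitable directions in $\operatorname{epi}f-p_0$, the epiderivative is proper and $d^{(m)}f(x)=\{|x_3|\}$ for all $x$.*

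*Proof.* (i) Assume that $x_0=0$ and $f(0)=0$. By Lemma 2.3, $A\ne\emptyset$ and $\ell\ge0$ on $A$. If all directions vanish, then $A=S$ and $f\ge0$. Otherwise we may assume $m=3$ and $a_1\ne0$, because $q(h)=a/h$ and $q(h)=a/h^2$ give the same set $A$. Write $a_i=(u_i,v_i)$.

Multiplying points of $S$ by $1+\tau h^2$ shows that $A+\tau a_1\subset A$ for all real $\tau$. Hence $v_1=0$ and $u_1\ne0$.

Put $\varphi(u,t)=f(tu)/t$ for $t>0$, and $\varphi(u,0)=f'(0)u$. Both $\varphi$ and $\partial_u\varphi(u,t)=f'(tu)$ are continuous, and $\operatorname{epi}\varphi(\cdot,t)\subset S$ for all $t\ge0$. Moreover, $\varphi(u_1,t)\ge0$ for all $t\geq0$. Otherwise $a_1\in\operatorname{int}S$, and $A$ would be the whole space.

Since $A\ne\emptyset$, for small $h$ there are $u_h=u_1+hu_2+O(h^2)$ and $t_h>0$ with
$$\varphi(u_h,t_h)\le hv_2+O(h^2).$$
By supercoercivity, $t_h$ is bounded. Pass to a sequence $h\to0^+$ along which $t_h\to t$, and put $\hat x=tu_1$. Then $\varphi(u_1,t)=0$, so $f(\hat x)=0$. Along this sequence,
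$$hv_2+O(h^2)\ge\varphi(u_h,t_h)-\varphi(u_1,t_h)=hf'(\hat x)u_2+o(h).$$
Thus $v_2\ge f'(\hat x)u_2$.

Let $L$ be a Lipschitz constant of $f'$ near $\hat x$. For each $x\in X$ and all small $h$,
$$\varphi(u_1+hu_2+h^2x,\,t)\le hv_2+h^2\Big(f'(\hat x)x+\frac{Lt}{2}|u_2+hx|^2\Big).$$
Therefore $\big(x,\ f'(\hat x)x+\tfrac{Lt}2|u_2|^2\big)\in A$ for every $x$. Since $\ell\ge0$ on $A$, we must have $f'(\hat x)=0$. Invexity now gives $f(x_0)=f(\hat x)=\min f$.

(ii) Let $\sigma\ge0$ be a smooth, convex, supercoercive function on $\mathbb R^4$ that vanishes on $Q$. Put
$$f_0(y)=y_1+y_3+y_2^2+\sigma(y),\qquad f=f_0\circ\Theta,\qquad x_0=0.$$
Then $f$ is supercoercive and invex, and $f(-e_1)=-1<0=f(0)$. Use (3.1) with $u_1=t_0e_1$ and $u_2=-e_1+e_2$. Both vectors are zeros of $f$, so the directions lie in the epigraph.

For $s=U(h)+O(1)$, small $h$ and $\eta=s_2/s_1$, formula (3.4) gives
$$f[s,t]\ge s_1\rho(t)+s_3\cos\theta(t)-s_4\sin\theta(t)+s_1t\,(\eta-b(t))^2,$$
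with equality for $t\le5$. Lemma 3.4(i) then gives $|x_3|\in A(x)$.

Conversely, let $(x,w)\in A$, and choose $s^j,w^j,t_j$ as in Step 4. Then $s_1^j\rho(t_j)=O(1)$, which forces $t_j>1$ for large $j$. Hence
$$(\eta_j-b(t_j))^2=O(1/s_1^j)=o(\eta_j^2),$$
where the last equality follows from (3.2) because $m\ge4$. Thus (3.3) holds, the signs alternate, and $w\ge|x_3|$. Consequently $A(x)=[\,|x_3|,\infty)$, which proves (ii). □
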